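# The Optimal Competitive Ratio of Sample-Path Truthful Spectrum Auctions with $K$ Channel Reliabilities Is $1-e^{-1/K}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cognitive radio model of Li, Zheng, Ekici and Shroff, an operator serves single-slot requests with deadlines on imperfectly sensed channels and pays a penalty for each collision. Its auction must be truthful on every sample path of the channels, for users who cannot report an earlier arrival or a later deadline. We determine how much social welfare this requirement costs. If the channels have $K$ distinct reliabilities, the optimal competitive ratio of randomized auctions, in the worst case over channel statistics, is exactly $1-e^{-1/K}$. An online auction attains it for any number of channels, using critical prices computed from channel states revealed afterwards. No truthful auction does better, even if all bids arrive in the first slot. For homogeneous channels, the ratio $1-1/e$ improves on the $1/2$ of the greedy auction, which we show is not sample-path truthful once there are two channels. More generally, a fraction $\rho_j$ of the welfare obtainable from each reliability class $j$ can always be guaranteed if and only if $\prod_j(1-\rho_j)\ge 1/e$. Deterministic auctions have no positive worst-case ratio with two reliabilities.

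## I. Introduction

An operator of a cognitive radio network sells spectrum holes to secondary users (SUs) before it knows which holes will appear. A channel that is sensed idle may also turn out to be busy, in which case the transmission fails and the operator is penalized. Li, Zheng, Ekici and Shroff [1] modeled both effects for requests with private valuations, arrival times and deadlines. They proved that a greedy algorithm is $1/2$-competitive on homogeneous channels. They also required truthful bidding to be optimal on *every sample path* of the channels. This is an attractive requirement, since it holds even for an SU that predicts the primary traffic better than the operator does.

The requirement, however, restricts the operator in two ways. A high bidder cannot simply be moved to another channel, because that channel may be the one that collides. A patient bidder cannot be held back for a more reliable channel, because that channel may never open. *We ask how much welfare survives these restrictions.* The answer turns out to depend only on the number $K$ of distinct reliabilities, where the reliability of a channel is the probability that it is idle when sensed idle.

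The closest earlier work concerns online auctions and online matching. For one channel that is always idle, $1/2$ is the optimal ratio of deterministic truthful auctions [2]. In online matching, the ratio $1-1/e$ is attained by Ranking [3] and its weighted form, Perturbed Greedy [4]. Feldman et al. [6] showed that Perturbed Greedy with delayed payments is truthful when the graph is public. Our auction uses the random multipliers of [4], and our analysis uses the gain splitting of [5]. Goyal and Udwani [7] obtained $1-1/e$ for matches that can fail with decomposable probabilities. They condition on the sample path, as we do. Udwani [8] recently obtained $0.531$ for vertex weights and arbitrary probabilities. The last two papers have no penalties or incentives, and each outcome is seen before the next attempt. Here all attempts of a slot are simultaneous.

On the negative side, Das Sarma et al. [9] observed that truthfulness for every click realization ties an advertiser to one position, which is the analogue of our first restriction. Strong impossibility results are known for online supply when payments must be immediate [10] or valuations have several parameters [11]. Those results do not apply here, since each SU has one valuation and may be charged late. Our upper bound combines their device of cutting off the supply with the water-filling calculation that underlies [3], [12].

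The contributions of this paper are as follows. Throughout, an SU can report only a subinterval of its true time window.

- We give a randomized online auction that is truthful for every sample path and every outcome of its coins. It is $(1-e^{-1/K})$-competitive for any number of channels and has non-negative expected revenue. Its prices use channel states revealed after the fact. A variant needs no such information and is truthful on every sample path in expectation over the coins.
- We prove that $1-e^{-1/K}$ is optimal for every $K$, in the worst case over channel statistics, among auctions that are truthful for every sample path and coin outcome. The bound also holds offline. With one owned channel and one sensed channel it equals $1-e^{-1/2}\approx0.393$, so the ratio $1/2$ does not extend to heterogeneous channels.
- We determine the exact tradeoff among the guarantees for the $K$ classes, and we show that randomization is necessary for $K=2$.

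Section II gives the model and the main theorem. Section III presents the allocation algorithm, and Section IV adds payments. Section V proves the upper bounds. Section VI concludes.

## II. System Model and Problem Formulation

There are $C$ channels and slots $1,\dots,H$. A channel is *open* in a slot if it is observed or sensed to be idle. Independently over channels and slots, channel $k$ is open with probability $P_I(k)$. Given that it is open, it is idle with probability $P_0(k)\in(0,1]$, its *reliability*. Channels owned by the operator, the set $T_1$ of [1], have $P_0(k)=1$. Let $S_t$ be the set of open channels in slot $t$, and let $I_t\subseteq S_t$ be those that are idle. The *sample path* is $\omega=(S_t,I_t)_{t\le H}$.

Channels of equal reliability form a *class*. The classes $\mathcal C_1,\dots,\mathcal C_K$ are numbered by increasing reliability. Each collision costs $Q>0$, and we put
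$$c_j=Q\,\frac{1-P_0(k)}{P_0(k)}\qquad(k\in\mathcal C_j).$$

Request $i$ is a triple $(a_i,d_i,w_i)$. It is worth $w_i$ if it is served in one slot of $[a_i,d_i]$, and it is *outstanding* during that window until it is served. The requests are fixed independently of $\omega$ and of the operator's coins.

In slot $t$, a *policy* chooses a matching between the outstanding requests and $S_t$. It may use $S_t$, the states of earlier slots, and its own coins. A request matched to a channel of $I_t$ is served. Any other matched request collides and remains unserved. An *offline* policy knows all requests in advance, whereas an *online* policy learns each on arrival. The welfare $W(\Pi)$ of a policy $\Pi$ is the expected total valuation served minus the expected penalty. We split it by class, writing
$$W_j(\Pi)=\mathbb E\sum_{i\text{ served on }\mathcal C_j}(w_i-c_j).$$
The following lemma is a form of [1, Lemma IV.1].

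**Lemma II.1.** *The expected penalty of any policy equals $\mathbb E\sum_j\sum_{i\text{ served on }\mathcal C_j}c_j$. Hence $W(\Pi)=\sum_jW_j(\Pi)$.*

*Proof.* Condition on what the policy knows when it assigns channel $k\in\mathcal C_j$. The assignment succeeds with probability $P_0(k)$, and its expected penalty is $Q(1-P_0(k))=P_0(k)c_j$. Sum over all assignments. ∎

An *auction* is a policy run on bids $(\hat a_i,\hat d_i,\hat w_i)$, together with a payment rule. As in [1], bids satisfy $a_i\le\hat a_i\le\hat d_i\le d_i$. A served request pays some $p_i\le\hat w_i$ and has utility $w_i-p_i$. An unserved request pays nothing and has utility $0$. Payments may depend on the sample path, as the critical prices of [1] do.

The auction is *dominant-strategy incentive compatible* (DSIC) if the true bid maximizes the utility of each request for every sample path of positive probability, every outcome of the auction's coins, and all bids of the others. For deterministic auctions, this is the definition in [1].

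*Example.* The greedy auction of [1] gives the highest bid the first open channel in a sorted list, the next bid the second channel, and so on. Take one slot, two identical channels with $P_0<1$, and two requests with $w_1>w_2>c_1$. Suppose both channels are open and only the second is idle. Request 1 collides if it bids truthfully. With a bid in $(c_1,w_2)$, it is served and has positive utility. So Proposition V.1 of [1], which asserts that this auction is DSIC, fails for two channels.

We say that an auction $\mathcal A$ has *guarantee* $\rho\in[0,1)^K$ if, under truthful bids,
$$W(\mathcal A)\ \ge\ \sum_{j=1}^K\rho_j\,W_j(\Pi)\tag{1}$$
for every set of requests and every offline policy $\Pi$. When all $\rho_j$ are equal, their common value is a competitive ratio against the optimal offline policy, the benchmark of [1].

**Theorem II.1.** *Fix $K\ge1$, $Q>0$ and $\rho\in[0,1)^K$.*

*(a) If $\prod_j(1-\rho_j)\ge1/e$, then every system with $K$ classes has a randomized online DSIC auction with guarantee $\rho$ and non-negative expected revenue.*

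*(b) If $\prod_j(1-\rho_j)<1/e$, then there is a system with one channel in each of $K$ classes in which no DSIC auction, online or offline, has guarantee $\rho$. The reliability of the best channel can be prescribed arbitrarily in $(0,1]$.*

*In particular, the largest competitive ratio that DSIC auctions attain on all systems with $K$ classes is $1-e^{-1/K}$.*

Part (a) follows from Propositions III.1 and IV.1. Part (b) is proved in Section V.

## III. Online Algorithm

In this section and the next, we assume $\prod_j(1-\rho_j)\ge1/e$. Algorithm 1 lets chance decide which channel a request may try. The bid decides only whether the request wins that channel.

---
**Algorithm 1: Random Pointer Allocation**

*For each request $i$,* independently draw a class $J_i$ and a multiplier $U_i$ with
$$\Pr(J_i=j,\ U_i\in du)=\frac{du}{1-u},\qquad 0<u\le\rho_j.\tag{2}$$
With the remaining probability, discard $i$. Otherwise its *score* is $s_i=U_i(\hat w_i-c_{J_i})$.

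*In each slot $t$:*

1. Each outstanding request $i$ that was not discarded points to a channel $h_{it}$ drawn independently and uniformly from $S_t\cap\mathcal C_{J_i}$. If this set is empty, it points nowhere.
2. Each open channel is assigned to the request of highest positive score that points to it, if there is one. Ties are broken by a fixed order of identities.

---

The measure (2) has total mass $-\sum_j\ln(1-\rho_j)\le1$, so the algorithm is well defined. For $\rho_j=1-e^{-1/K}$, the class is uniform and no request is discarded. The coins are indexed by identities and slots, so they do not depend on the bids. A slot with $r$ outstanding requests takes $O(C+r)$ time.

We first describe the effect of one request on a run. Let $\beta_{tk}$ be the score of the request served on channel $k$ in slot $t$, or $0$ if none is served. Let $\beta^{-i}_{tk}$ be the same quantity in the run without request $i$, on the same sample path and with the same coins. Define
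$$\theta_i=\min\big\{\beta^{-i}_{t,h_{it}}:\ \hat a_i\le t\le\hat d_i,\ h_{it}\in I_t\big\},\tag{3}$$
where the minimum of the empty set is $+\infty$.

**Lemma III.1.** *Fix the bids, the coins and the sample path. For every request $i$:*

*(i) $\beta_{tk}\ge\beta^{-i}_{tk}$ for all $t$ and $k$.*

*(ii) If $i$ is not discarded, it is served when $s_i>\theta_i$ and is not served when $s_i<\theta_i$.*

*Proof.* Let $D_t$ and $D^{-i}_t$ be the outstanding sets of the two runs in slot $t$.

(i) We show $D_t\supseteq D^{-i}_t$ by induction on $t$. Suppose a request of $D^{-i}_t$ is served in slot $t$ of the full run. It is then the best request of $D_t$ pointing to its channel, and hence also the best such request of $D^{-i}_t$. So it is served in both runs, and the inclusion persists. On an idle channel, $\beta_{tk}$ is therefore a maximum over a larger set than $\beta_{tk}^{-i}$. On any other channel, both are $0$.

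(ii) Suppose $D_t\setminus\{i\}=D_t^{-i}$ and $i$ is not served in slot $t$. Then $i$ receives either no channel or a busy one. In both cases, the two runs serve the same requests in this slot. Hence $D_t\setminus\{i\}=D_t^{-i}$ up to and including the slot, if any, in which $i$ is served.

If $i$ is served in slot $t$, it follows that $s_i\ge\beta^{-i}_{t,h_{it}}\ge\theta_i$. If $s_i>\theta_i$, then $i$ is served no later than a slot attaining the minimum in (3). ∎

The pointers of different requests may coincide, while an offline policy always uses distinct channels. The next proof shows that this causes no further loss in the ratio. We couple the offline policy with one request at a time, and compare the resulting bounds on a common sample path.

**Proposition III.1.** *Algorithm 1 has guarantee $\rho$.*

*Proof.* Let $\gamma_i=(1-U_i)(w_i-c_{J_i})$ if $i$ is served, and $\gamma_i=0$ otherwise. Served requests have positive scores, so $\gamma_i\ge0$. By Lemma II.1, the welfare of the algorithm is
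$$\mathbb E\Big[\sum_i\gamma_i+\sum_{t,k}\beta_{tk}\Big].\tag{4}$$
For the analysis, let each request draw an independent pointer $h^j_{it}$ for every class $j$ and slot $t$, and use only those with $j=J_i$.

*Step 1: Symmetrizing the offline policy.* Fix an offline policy $\Pi$. In each slot, draw a uniformly random permutation $\sigma_t$ of $S_t$ that preserves the classes. Run $\Pi$ on the path $(S_t,\sigma_t^{-1}(I_t))_t$. Whenever $\Pi$ assigns channel $k$, use the real channel $\sigma_t(k)$. Call the resulting policy $\Pi'$.

Given $S_t$, the open channels of one class are idle independently and with equal probability. So the permuted path has the law of $\omega$, and $W_j(\Pi')=W_j(\Pi)$ for all $j$.

Now fix $\omega$, and write $\mathbb E_\omega$ for expectation given $\omega$. Let $z_{itk}$ be the conditional probability that $\Pi'$ serves $i$ on channel $k$ in slot $t$. Then
$$\sum_i z_{itk}\le1.\tag{5}$$

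*Step 2: Coupling one request.* Fix $i$. Whenever $S_t\cap\mathcal C_j\neq\emptyset$, define $\tilde h^j_{it}=\sigma_t(k)$, where $k$ is chosen as follows. If $\Pi$ assigns $i$ a channel of $\mathcal C_j$ in slot $t$, then $k$ is that channel. Otherwise $k$ is the first channel of $S_t\cap\mathcal C_j$.

Given $\omega$, both $k$ and all earlier $\tilde h$ are determined by the coins of $\Pi$ and by $\sigma_1,\dots,\sigma_{t-1}$. The permutation $\sigma_t$ is independent of these, and it acts independently on different classes. Hence, given $\omega$, the $\tilde h^j_{it}$ are independent and uniform, exactly like the $h^j_{it}$.

We may therefore compute $\mathbb E_\omega\gamma_i$ in a run in which $i$ uses the pointers $\tilde h$. In this run, $(J_i,U_i)$ and the coins of all other requests are drawn independently of $\Pi'$. In particular, $\beta^{-i}$ is independent of $\Pi'$ given $\omega$.

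*Step 3: The share of request $i$.* Condition further on the run of $\Pi'$ and on the coins of the other requests. Suppose that $\Pi'$ serves $i$ in slot $t$ on channel $k\in\mathcal C_j$. Then $t\in[a_i,d_i]$ and $\tilde h^j_{it}=k\in I_t$.

Put $g=w_i-c_j$ and $b=\beta^{-i}_{tk}$. By Lemma III.1(ii), the algorithm serves $i$ whenever $J_i=j$ and $U_ig>b$. If $\rho_jg>b$, then by (2) the conditional expectation of $\gamma_i$ is at least
$$\int_{b/g}^{\rho_j}(1-u)\,g\,\frac{du}{1-u}=\rho_jg-b.$$
If $\rho_jg\le b$, the same bound holds because $\gamma_i\ge0$.

The policy $\Pi'$ serves $i$ at most once. Averaging, and using the independence from Step 2, we obtain
$$\mathbb E_\omega\gamma_i\ \ge\ \sum_{j}\sum_{t,\,k\in\mathcal C_j}z_{itk}\Big(\rho_j(w_i-c_j)-\mathbb E_\omega\beta^{-i}_{tk}\Big).\tag{6}$$

*Step 4: Summation.* No term of (6) depends on the coupling. By Lemma III.1(i), we may replace $\beta^{-i}_{tk}$ by $\beta_{tk}$. Summing over $i$ and applying (5) gives
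$$\mathbb E_\omega\Big[\sum_i\gamma_i+\sum_{t,k}\beta_{tk}\Big]\ \ge\ \sum_j\rho_j\sum_{i,\,t,\,k\in\mathcal C_j}z_{itk}(w_i-c_j).$$
Take the expectation over $\omega$. The left side becomes (4), and the right side becomes $\sum_j\rho_jW_j(\Pi)$. ∎

## IV. Achieving Incentive Compatibility

We now attach payments to Algorithm 1.

### A. Critical Prices

**Auction 1.** Allocate by Algorithm 1. At its reported deadline, each served request pays
$$p_i=c_{J_i}+\theta_i/U_i.\tag{7}$$

This price is computed by one run of Algorithm 1 without $i$.

**Proposition IV.1.** *Auction 1 is DSIC. Its expected revenue, that is, payments minus penalties, is non-negative for every horizon.*

*Proof.* Fix the sample path, the coins and the other bids. A discarded request has utility $0$ under every bid. By Lemma III.1(ii), any other request is served if $\hat w_i>p_i$ and is not served if $\hat w_i<p_i$. So no payment exceeds the bid, and the true bid yields utility $\max\{0,w_i-p_i\}$.

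By (3), $p_i$ does not depend on $\hat w_i$, and it can only increase when the reported window shrinks. Hence no other bid yields more.

Finally, a request served on $\mathcal C_j$ pays at least $c_j$. By Lemma II.1, the expected payments cover the expected penalty. ∎

### B. Payments without Hindsight

Computing (7) may require the true state of a channel on which nobody transmitted. If such states are not available, the operator can use the randomness of $U_i$ instead, following the implicit payment idea of Babaioff, Kleinberg and Slivkins [13]. For $0<u\le\rho_j$, let
$$\chi_j(u)=(1-u)\int_u^{\rho_j}\frac{dv}{v(1-v)}=(1-u)\ln\frac{\rho_j(1-u)}{(1-\rho_j)u}.$$

**Proposition IV.2.** *Suppose that a request served on $\mathcal C_j$ immediately pays $\hat w_i-(\hat w_i-c_j)\chi_j(U_i)$. For all bids and every sample path, its expected payment over the coins is the same as in Auction 1. Hence the true bid maximizes expected utility on every sample path, and the expected revenue is non-negative.*

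*Proof.* Fix $J_i=j$ and all coins other than $U_i$. This fixes $\theta_i$. Put $g=\hat w_i-c_j$. We may assume $g>0$ and $x=\theta_i/g<\rho_j$, since otherwise $i$ is served with probability $0$. Up to a null event, $i$ is served exactly when $U_i>x$. Exchanging the order of integration gives
$$\int_x^{\rho_j}g\,\chi_j(u)\frac{du}{1-u}=\int_x^{\rho_j}\frac{g(v-x)}{v(1-v)}\,dv=\int_x^{\rho_j}\Big(g-\frac{\theta_i}{v}\Big)\frac{dv}{1-v}.$$
By (2), the expected discount from $\hat w_i$ is thus the same under the two rules. The remaining claims follow from Proposition IV.1. ∎

These payments never exceed the bid, but they can be negative. They are truthful only in expectation over the coins.

## V. Limits of Incentive Compatible Auctions

In this section we prove Theorem II.1(b). All requests in our instances arrive in slot 1, so online and offline auctions coincide.

### A. Patient Requests Cannot Be Made to Wait

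**Lemma V.1.** *Suppose $P_I(k)<1$ for all $k$. Fix a DSIC auction, its coins, a sample path $\omega$ of positive probability, and the bids of all requests other than $i$. Let $t\le d$ and $w<w'$. If $i$ is served with the bid $(1,t,w)$, then it is served by slot $t$ with the bid $(1,d,w')$.*

*Proof.* Let $\omega'$ agree with $\omega$ through slot $t$ and have no open channel afterwards. This path has positive probability. For any given bids, the auction acts identically on $\omega$ and $\omega'$ through slot $t$.

On $\omega'$, the bid $(1,t,w)$ is therefore served, at a price of at most $w$. A request of true type $(1,d,w')$ could submit that bid and obtain positive utility. So its true bid must also be served on $\omega'$, necessarily by slot $t$. The same then happens on $\omega$. ∎

### B. A Hard Instance

Fix weights $\lambda_1,\dots,\lambda_K>0$. Let $c^*\ge0$ be the cost that corresponds to the prescribed best reliability, and put $w^*=c^*+\lambda_K$. For a large integer $M$, define
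$$g_j=\lambda_jM^{j-K},\qquad v_j=M^{-2j},\qquad n_j=M^{K-j+3},\qquad L_j=M^{K+j+3}.$$
These satisfy $v_jL_j=n_j$ and $g_jn_j=\lambda_jM^3$.

There are $K$ channels. Channel $j$ has
$$c_j=w^*-g_j,\qquad P_0(j)=\frac{Q}{Q+c_j},\qquad P_I(j)=\frac{v_j}{P_0(j)},$$
so it is open and idle with probability $v_j$. For large $M$, we have $c_1>\dots>c_K=c^*$ and $P_I(j)<1$. In the parameters of [1], this channel has idle probability $v_j$, no false alarms, and misdetection probability $(P_I(j)-v_j)/(1-v_j)$.

Let $\tau_j=L_1+\dots+L_j$, $\tau_0=0$ and $H=\tau_K$. *Phase $j$* consists of the slots in $(\tau_{j-1},\tau_j]$. There are $N=\sum_jn_j$ requests, whose deadlines and valuations are all independent:

- A deadline falls in phase $j$ with probability $n_j/N$ and is uniform within that phase. We then speak of a *phase-$j$ request*.
- A valuation is uniform on $[w^*,w^*+g_1/M]$.

Thus, for every request $i$ and channel $j$,
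$$g_j\le w_i-c_j\le(1+1/M)\,g_j.\tag{8}$$
Expectations in Sections V-B and V-C include the draw of the requests. We first show that an offline policy can serve almost all phase-$j$ requests on channel $j$.

**Lemma V.2.** *Some offline policy $\Pi$ has $\mathbb E\,W_j(\Pi)\ge(1-1/M)^2\lambda_jM^3$ for every $j$.*

*Proof.* Divide phase $j$ into $M$ equal blocks. In block $b<M$, use only channel $j$. Whenever it is open, assign it to an unserved request whose deadline lies in block $b+1$, if one exists.

The number served in this block is $\min\{X,X'\}$. Here $X$ counts the slots of the block in which channel $j$ is open and idle, and $X'$ counts the deadlines in block $b+1$. These are independent binomial variables with the same mean $\mu=n_j/M\ge M^2$. Hence
$$\mathbb E\min\{X,X'\}=\mu-\tfrac12\mathbb E|X-X'|\ge\mu-\tfrac12\sqrt{2\mu}\ge(1-1/M)\mu.$$
Sum over the $M-1$ blocks and apply (8). ∎

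### C. The Upper Bound

Fix a DSIC auction $\mathcal A$ for this system. For $t\le d$, define
$$F(t,d)=\frac1N\sum_i\Pr(i\text{ is served by slot }t\mid d_i=d),$$
and put $f(t)=F(t,t)$ and $f(0)=0$.

Fix the coins, the sample path and the other bids. By Lemma V.1, every valuation that is served with deadline $t$, except possibly the smallest, is served by slot $t$ with deadline $d$. Valuations are continuously distributed, and $d_i$ is independent of everything else. Therefore
$$F(t,d)\ge f(t)\qquad(t\le d).\tag{9}$$
Since $f(d)\ge F(t,d)$, the function $f$ is non-decreasing. Its increments $\Delta_j=f(\tau_j)-f(\tau_{j-1})$ satisfy
$$\Delta_j\ge0,\qquad\sum_j\Delta_j\le1.\tag{10}$$

The phases thus share a budget of $1$. The next lemma bounds what a phase can gain from its share. Let $n_jY_j$ be the expected number of phase-$j$ requests served on channel $j$ during phase $j$.

**Lemma V.3.** $Y_j\le1-e^{-\Delta_j}+1/L_j$.

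*Proof.* Put $x=f(\tau_{j-1})$. For $z\in(0,1]$, let
$$t(z)=\tau_{j-1}+\lceil zL_j\rceil,\qquad\phi(z)=f(t(z))-x,\qquad G(z)=\int_0^z\phi(y)\,dy.$$
Then $0\le\phi\le\Delta_j$. If $z$ is uniform, $t(z)$ is a uniform slot of phase $j$.

The expected number of phase-$j$ requests that are ever served is $n_j(x+G(1))$. Put $B=G(1)-Y_j$. Then $n_j(x+B)$ is the expected number of served phase-$j$ requests that $Y_j$ does not count. These include all those served before phase $j$, whose expected number is at least $n_jx$ by (9). Hence $B\ge0$.

Now consider the expected number of phase-$j$ requests served by slot $t(z)$. By (9), it is
$$n_j\Big[\int_0^zf(t(y))\,dy+\int_z^1F(t(z),t(y))\,dy\Big]\ \ge\ n_j\big[x+G(z)+(1-z)\phi(z)\big].$$
It is also at most $v_j\lceil zL_j\rceil+n_j(x+B)$, because channel $j$ serves at most $v_j$ requests per slot in expectation. Writing $B'=B+1/L_j$, we conclude that
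$$G(z)+(1-z)\phi(z)\le z+B'.$$

After division by $(1-z)^2$, the left side is the derivative of $G(z)/(1-z)$, except at finitely many points. Integrating from $0$ to $\zeta=1-e^{-\Delta_j}$ and multiplying by $1-\zeta$ yields
$$G(\zeta)\le\zeta+(1-\zeta)\ln(1-\zeta)+B'\zeta=\zeta-(1-\zeta)\Delta_j+B'\zeta.$$
Since $\phi\le\Delta_j$ and $B'\ge0$,
$$G(1)\le G(\zeta)+(1-\zeta)\Delta_j\le\zeta+B'.$$
Therefore $Y_j=G(1)-B\le\zeta+1/L_j$. ∎

*Proof of Theorem II.1(b).* Let $\Phi(\eta)=-\sum_j\ln(1-\eta_j)$ for $\eta\in[0,1)^K$. By assumption, $\Phi(\rho)>1$. Choose $s\in(0,1)$ with $\Phi(s\rho)=1$, and take $\lambda_j=1/(1-s\rho_j)$. Then $\lambda$ is the gradient of the convex function $\Phi$ at $s\rho$, so
$$\Phi(\eta)\le1\quad\Longrightarrow\quad\lambda\cdot\eta\le s\,\lambda\cdot\rho.\tag{11}$$

Build the instance of Section V-B with these weights. Every service on channel $j$ is of at least one of the following kinds:

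1. It occurs before phase $j$. The expected number of these is at most $v_j\tau_{j-1}\le2n_j/M$.
2. It serves a request whose deadline is after phase $j$. The expected number of these is at most $\sum_{l>j}n_l\le2n_j/M$.
3. It is counted by $Y_j$.

Put $\eta_j=1-e^{-\Delta_j}$, so that $\Phi(\eta)\le1$ by (10). Lemmas II.1 and V.3, together with (8) and (11), give
$$\mathbb E\,W(\mathcal A)\le\Big(1+\frac1M\Big)M^3\sum_j\lambda_j\Big(\eta_j+\frac5M\Big)\le\Big(1+\frac1M\Big)M^3\Big(s\,\lambda\cdot\rho+\frac5M\sum_j\lambda_j\Big).$$
If $\mathcal A$ had guarantee $\rho$, then averaging (1) over the requests and applying Lemma V.2 would give
$$\mathbb E\,W(\mathcal A)\ge(1-1/M)^2M^3\,\lambda\cdot\rho.$$
Since $s<1$ and $\lambda\cdot\rho>0$, these bounds are contradictory once $M$ exceeds a threshold that does not depend on $\mathcal A$. ∎

*Remark.* On these instances, an online policy without incentive constraints attains the offline optimum. The entire loss is therefore due to DSIC. The instances use widely separated availabilities and margins $w_i-c_j$, and a particular system may admit a better ratio.

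### D. Deterministic Auctions

Lemma V.1 also shows that the coins of Algorithm 1 cannot be dispensed with.

**Proposition V.1.** *For every $\varepsilon\in(0,1/2)$, there is a system with one owned channel and one sensed channel in which every deterministic DSIC auction has competitive ratio at most $8\varepsilon$.*

*Proof.* Channel 1 has $P_I=P_0=1-\varepsilon$. Let $c>0$ be its cost. Channel 2 has $P_I=\varepsilon^2$ and $P_0=1$. The horizon $H$ is large, and there is a single request. We compute welfare by Lemma II.1.

Suppose the auction leaves the request $(1,1,(1+\varepsilon)c)$ unassigned when $S_1=\{1\}$. It then gains only if channel 2 is open, so its welfare is at most $2\varepsilon^2c$. Using channel 1 would yield $(1-\varepsilon)^2\varepsilon c\ge\varepsilon c/4$. The ratio is at most $8\varepsilon$.

Otherwise, by Lemma V.1, the request $(1,H,(1+2\varepsilon)c)$ is served on channel 1 whenever $S_1=I_1=\{1\}$. This event has probability at least $1-3\varepsilon$. The welfare is therefore at most $2\varepsilon c+3\varepsilon\cdot2c=8\varepsilon c$. For large $H$, waiting for channel 2 yields at least $c$. ∎

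## VI. Conclusion

We determined the worst-case welfare of spectrum auctions that are truthful for every sample path and every coin outcome. With $K$ channel reliabilities, the optimal ratio is $1-e^{-1/K}$, and the attainable guarantees are exactly those with $\prod_j(1-\rho_j)\ge1/e$. Online arrivals and multiple channels per class cause no further loss in the worst case.

Three questions remain open. First, we do not know whether a deterministic DSIC auction on homogeneous channels can have a ratio independent of the number of channels. Second, we have not determined the optimal ratio for a given set of channel statistics. Third, we do not know whether $1-e^{-1/K}$ can be attained with truthfulness for every coin outcome when payments may use only the outcomes of actual transmissions.
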